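# Efficient estimation of conditional covariance matrices over function classes of Rademacher type $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\operatorname{Cov}(\mathbb E[X|Y])$ when $X$ is bounded and the law of $Y$ is arbitrary. The coordinates of the regression function lie in the unit ball of a known function space. We assume that this ball is uniformly bounded, has Rademacher type $q\in[1,2]$, and has normalized Gaussian complexity $O(k^{-s})$ on every set of $k$ points. If $sq>1/2$, we construct an estimator that attains the nonparametric Cramér–Rao bound. It needs neither a good linear approximation of the class nor an $n^{-1/4}$-consistent regression estimator. For every pair with $sq<1/2$, we exhibit such a class on which root-$n$ estimation is impossible. For $q=2$, the threshold $s=1/4$ is sharp for each individual class, and we identify the minimax exponent below it.

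## 1 Introduction

Suppose that a response $Y$ depends on $X\in\mathbb R^p$ through the model $Y=G(B^\top X,\epsilon)$, where $B$ has few columns. Sliced inverse regression (Li, 1991) recovers directions in the span of $B$ from the matrix
$$\Lambda=\operatorname{Cov}(m(Y))=\operatorname{Cov}(X)-\mathbb E[\operatorname{Cov}(X|Y)],\qquad m(y)=\mathbb E[X|Y=y].$$
For scalar $X$, the same functional is an explained variance, or the numerator of a Sobol' index. Slicing and kernel estimators of $\Lambda$ were studied by Hsing & Carroll (1992) and Zhu & Fang (1996).

Two general routes lead to efficient estimators. The first is a one-step correction of a plug-in estimator (Chernozhukov et al., 2018). It works when $m$ can be estimated faster than $n^{-1/4}$. For a class with entropy of order $\gamma^{-1/s}$ at scale $\gamma$, this is the Donsker condition $s>1/2$. When only the accuracy of a preliminary estimator is known, this route cannot be improved (Balakrishnan, Kennedy & Wasserman, 2023).

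The second route also estimates the quadratic term of the Taylor expansion, by projection on a finite-dimensional space. It reaches smoothness $1/4$ per dimension (Bickel & Ritov, 1988; Birgé & Massart, 1995; Laurent, 1996). Following Da Veiga & Gamboa (2013), Loubes, Marteau, Solís & Da Veiga (2011) apply it to $\Lambda$. They assume that the joint density is bounded above and below, lies in an ellipsoid, and can be estimated faster than $n^{-1/6}$. Later work on such functionals weakens the conditions on the design, but still rests on linear approximation (Robins et al., 2008; Liu et al., 2017; Newey & Robins, 2018). So does the white noise theory based on Kolmogorov widths (Nemirovski, 2000).

We show that the thresholds $1/2$ and $1/4$ are the endpoints of one condition, which involves no basis. Let $X$ be bounded. Let the coordinates of $m$ lie in a known, uniformly bounded ball of Rademacher type $q$, whose normalized Gaussian complexity is $O(k^{-s})$ uniformly over designs. Then efficient estimation is possible, for every law of $Y$, as soon as
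$$s>\frac1{2q}.$$
For each $q$ and each $s<1/(2q)$, root-$n$ estimation fails on some class with these parameters. For $q=2$, it fails on every class whose best exponent is below $1/4$. We do not decide the critical case $sq=1/2$, and we make no claim on computational cost.

The closest earlier result is that of Cai & Low (2005). They found the threshold $1/(2q)$ for the squared norm over weighted $\ell_q$ balls in the Gaussian sequence model, using coordinatewise thresholding. Our classes need not have any coordinates, and the noise law is unknown and may vary with $Y$. We instead reduce the bias of a least squares statistic by adding to the data a random signed sum of functions from the class itself.

Section 2 describes the method and Section 3 states the results. Section 4 constructs the estimator of the quadratic term. The proofs are in Section 5 and the supporting lemmas in Section 6.

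## 2 Methodology

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $X\in[-1,1]^p$. We estimate
$$\theta=\mathbb E[h(m(Y))],\qquad h\in C^3([-1,1]^p).$$
The choice $h(z)=z_az_b$ gives the entries of $\mathbb E[m(Y)m(Y)^\top]$. Put
$$H(x,y)=h(m(y))+\nabla h(m(y))^\top(x-m(y)).$$
Then $H-\theta$ is the efficient influence function in the unrestricted model. For $h(z)=z_az_b$, its variance is the bound in Theorem 2 of Loubes et al. (2011). Throughout, *efficient* means attaining this nonparametric bound.

Let $\tilde m$ be a preliminary estimator with values in the cube, and let $d=m-\tilde m$. At each $y$, Taylor's formula gives
$$h(\tilde m)+\nabla h(\tilde m)^\top(x-\tilde m)+\tfrac12d^\top\nabla^2h(\tilde m)d
=H(x,y)+\{\nabla h(\tilde m)-\nabla h(m)\}^\top(x-m)+O(|d|^3).\tag{1}$$
Only the quadratic term on the left is unobserved.

To see how we estimate it, suppose first that we observe $g+v$, where $g$ is standard Gaussian in $\mathbb R^k$ and $v$ belongs to the class. Let $\lambda\approx k^{1-s}$ bound the largest inner product of pure noise with a member of the class. Let $\mathcal C$ be the set of vectors obeying this bound. The statistic $\operatorname{dist}(g+v,\mathcal C)^2$ is the squared length of a penalized least squares fit. As an estimator of $|v|^2$, its bias can be of order $\lambda$, which exceeds $\sqrt k$.

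We add to the data a sum $S$ of members of the class with random signs, and recenter the statistic. The bias at $v$ is then exactly the amount by which a certain convex potential would increase if $\pm v$ were appended to $S$. Type $q$ limits the total increase over $t$ steps to $O(\lambda t^{1/q})$. So, by repeatedly appending a function with large bias, we reach a sum for which the bias is $O(\lambda t^{1/q-1})$ on the whole class. The added variance is $O(\lambda t^{1/q})$. For $t$ slightly below $k^{sq}$, this variance is $o(k)$ and the bias is about $k^{1-sq}$.

This argument is in the spirit of the renorming theorem of Pisier (1975). Because the Gaussian law is symmetric, Rademacher type suffices here in place of martingale type.

## 3 Main Results

### 3.1 Hypothesis and Assumptions

Let $Y$ take values in any measurable space $\mathcal Y$. Let $(\mathbb B,\|\cdot\|)$ be a separable normed space of measurable functions on $\mathcal Y$ with $\sup|f|\le\|f\|$, and let $F$ be its closed unit ball. We write $\mathcal P(F)$ for the set of all laws such that $X\in[-1,1]^p$ and each coordinate of $m$ has a version in $F$. The common bound $1$ on $X$ and $F$ is a normalization.

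The letters $g_i$ and $\varepsilon_j$ denote independent standard Gaussian variables and independent uniform signs. Set
$$G_k(F)=\sup_{y_1,\dots,y_k}\mathbb E\sup_{f\in F}\sum_{i\le k}g_if(y_i).$$

**Assumption 1.** For some $s\in(0,1/2]$ and $A\ge1$, we have $G_k(F)\le Ak^{1-s}$ for all $k\ge1$.

**Assumption 2.** For some $q\in[1,2]$ and $\tau\ge1$, all $t\ge1$ and all $f_1,\dots,f_t\in F$,
$$\mathbb E\Big\|\sum_{j\le t}\varepsilon_jf_j\Big\|\le\tau t^{1/q}.$$

Up to logarithms, Assumption 1 is a uniform entropy bound of order $\gamma^{-1/s}$. Assumption 2 holds whenever $\mathbb B$ has Rademacher type $q$. Every normed space has type $1$, and $L^r$ has type $\min(r,2)$ for $1\le r<\infty$ (Ledoux & Talagrand, 1991). These assumptions concern $m$ alone. They are different from the ellipsoid assumptions of Loubes et al., which concern the joint density.

We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_4$ for the $\ell_4$ norm, and $\ell=\log n$. The constants $c,C>0$ depend neither on $n$ nor on the law, and $n$ is taken large. The minimax risk is
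$$R_n(F)=\inf_{\hat\Lambda}\sup_{P\in\mathcal P(F)}\mathbb E_P|\hat\Lambda-\Lambda|.$$
All selections from $F$ below take the first admissible choice from a fixed countable dense subset, so they are measurable.

### 3.2 Efficient Estimation of $\theta$ and $\Lambda$

Fix $\eta\in[1/n,1/16]$. Draw independent Bernoulli variables $\xi_i$ with mean $\eta$, and put $J=\{i:\xi_i=0\}$. Lemma 1 builds $\tilde m\in F^p$ from all the $Y_i$ and from the $X_i$ with $i\notin J$.

For two coordinates $a,b$, we have
$$d_ad_b=4(u_+^2-u_-^2),\qquad u_\pm=(d_a\pm d_b)/4\in F.$$
For $i\in J$, the value $u_\pm(Y_i)$ is the conditional mean of
$$\tfrac14\big\{X_{ia}-\tilde m_a(Y_i)\pm(X_{ib}-\tilde m_b(Y_i))\big\}\in[-1,1].$$
Applying the procedure of Section 4 to these variables gives an estimator $\hat Q$ of $\frac12\sum_{i\in J}(d^\top\nabla^2h(\tilde m)d)(Y_i)$. We define
$$\hat\theta=\frac1{n(1-\eta)}\Big[\sum_{i\in J}\big\{h(\tilde m(Y_i))+\nabla h(\tilde m(Y_i))^\top(X_i-\tilde m(Y_i))\big\}+\hat Q\Big].$$

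**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $h\in C^3([-1,1]^p)$.*

*(i) If $sq>1/2$, take $\eta=n^{-a}/16$ with $a>0$ small enough. Then*
$$\sup_{P\in\mathcal P(F)}\Big\|\hat\theta-\frac1n\sum_{i=1}^nH(X_i,Y_i)\Big\|_{L^2}\le Cn^{-1/2-c}.$$

*(ii) If $sq\le1/2$, take $\eta=1/16$. Then*
$$\sup_{P\in\mathcal P(F)}\|\hat\theta-\theta\|_{L^2}\le Cn^{-sq}(\log n)^6.$$

Let $\hat T$ be the symmetric matrix of these estimators for $h(z)=z_az_b$, and set $\hat\Lambda=\hat T-\bar X\bar X^\top$. With $X_0=X-\mathbb EX$ and $M_0=m(Y)-\mathbb EX$, put
$$\Sigma(P)=\operatorname{Cov}\big(\operatorname{vech}(X_0M_0^\top+M_0X_0^\top-M_0M_0^\top)\big).$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $sq>1/2$. For every $P\in\mathcal P(F)$,*
$$\sqrt n\operatorname{vech}(\hat\Lambda-\Lambda)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma(P)),$$
*and the second moments converge uniformly over $\mathcal P(F)$.*

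If $\operatorname{Cov}(X)$ is invertible, the delta method then applies to the simple eigenvalues of $\operatorname{Cov}(X)^{-1}\Lambda$ and to the associated directions.

The condition on $sq$ cannot be improved, even when the law of $Y$ is known.

**Theorem 2.** *Let $q\in[1,2]$ and $0<s<1/(2q)$. There is a class $F$ on $[0,1)$ satisfying Assumptions 1 and 2 for which $R_n(F)\ge n^{-1/2+c}$ for all large $n$. This bound already holds over laws with $Y$ uniform.*

Let $s(F)$ be the supremum of the exponents for which Assumption 1 holds, with $s(F)=0$ if there is none.

**Theorem 3.** *If $s(F)<1/4$, then $\limsup_n n^{2s(F)+\zeta}R_n(F)=\infty$ for every $\zeta>0$. If moreover Assumption 2 holds with $q=2$, then*
$$\liminf_{n\to\infty}\frac{-\log R_n(F)}{\log n}=2s(F).$$

Thus a class of type 2 admits an efficient estimator if $s(F)>1/4$, and has no uniform root-$n$ rate if $s(F)<1/4$. For $q<2$, we do not determine the exact exponent below the threshold.

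**Example 1.** Take $0<\beta'<\beta$ and $r$ large. A Hölder ball of order $\beta$ on $[0,1]^D$ lies in a ball of the Sobolev space $H_r^{\beta'}$. This space has type 2 and embeds in the Hölder space of order $\beta'-D/r$. By chaining, any $s<\min(\beta/D,1/2)$ can be reached in Assumption 1. We recover the threshold $\beta>D/4$, with no condition on the law of $Y$.

**Example 2.** Let $Y=(Y^{(1)},Y^{(2)},\dots)$ with $Y^{(j)}\in[0,1]^D$. For $1<q\le2$ and $b>1-1/q$, consider the additive functions
$$\sum_jj^{-b}f_j(y^{(j)}),\qquad\sum_j\|f_j\|_{H_r^\beta}^q\le1.$$
This space is a quotient of $\ell_q(H_r^\beta)$, so it has type $q$. By Hölder's inequality and the equivalence of moments of Gaussian suprema, it has the same exponent $s$ as one component.

Take $q=6/5$, $b=1/5$, $5/12<\beta/D<1/2$ and $r$ large. Then Corollary 1 applies, although the conditions of both classical routes fail under the uniform product law. A single component cannot be estimated at rate $n^{-1/4}$. The class also contains $2k$ orthogonal functions of norm at least $ck^{-1/5}$, so its Kolmogorov widths decay more slowly than $k^{-1/4}$.

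## 4 Estimation of quadratic functionals

Here the points $y_i$, $i\in J$, are fixed, with $|J|\le n$. We observe independent variables $U_i\in[-1,1]$ with means $u_i=u(y_i)$, for an unknown $u\in F$. Given weights $\omega_i\in[-1,1]$, we estimate $\sum_i\omega_iu_i^2$.

**An estimator for each subset.** Let $I\subset J$ have $k\ge1$ elements. Identify functions with their vectors of values in $\mathbb R^I$, and let $g$ be standard Gaussian in $\mathbb R^I$. Define
$$\lambda=(A+2)k^{1-s}\sqrt\ell,\qquad t=\big\lfloor(\eta k/(\tau\lambda))^q\big\rfloor,$$
$$\mathcal C=\{z:\langle z,f\rangle\le\lambda\text{ for all }f\in F\},\qquad\Phi(x)=|x|^2-\operatorname{dist}(x,\mathcal C)^2.$$
If $t=0$, set $Q_I=0$ and $b^I=0$.

Suppose that $t\ge1$. For a random sum $S=\sum_j\varepsilon_jf_j$ independent of $g$, put
$$D_S(f)=\mathbb E\Phi(g+S+f)-\mathbb E\Phi(g+S).$$
Start from $S=0$. As long as some $f\in F$ has $D_S(f)>2\eta k/t$, append it to $S$ with a new independent sign. Lemma 2 shows that this stops. With the final $S$, set
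$$\Psi(x)=\mathbb E\operatorname{dist}(x+S,\mathcal C)^2,\qquad b_i^I=\tfrac12\mathbb E[g_i\partial_i\Psi(g)],$$
and put $b_i^I=0$ outside $I$. Neither $\Psi$ nor $b^I$ depends on the $U_i$.

We next turn the observations into nearly Gaussian variables. Similar randomizations are used in average-case reductions (Brennan, Bresler & Huleihel, 2018). Let $L=4\sqrt\ell$ and let $\varphi$ be the standard normal density. Given $U$, draw independent $Z_i$ with densities
$$\varphi(z)\Big(1+\frac{U_i}{2L}\,z\,\mathbf 1_{\{|z|\le L\}}\Big).$$
The unconditional law of $Z$ depends only on the means $u_i$. Define
$$Q_I=4L^2\big\{\mathbb E[\Psi(Z)\mid U]-\mathbb E\Psi(g)\big\}.$$
By Lemmas 2 and 3, $Q_I$ estimates $\sum_{i\in I}(1-b_i^I)u_i^2$, and
$$0\le b_i^I\le1,\qquad\sum_ib_i^I\le|I|/2.\tag{2}$$

**Prescribed weights.** Treating positive and negative parts separately, we may assume $\omega\in[0,1]^J$. Put $\omega^{(0)}=\omega$. Decompose $\omega^{(j)}$ along its level sets and define $\omega^{(j+1)}$ as follows:
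$$\omega^{(j)}=\sum_Ic_{j,I}\mathbf 1_I,\qquad c_{j,I}\ge0,\qquad\sum_Ic_{j,I}=\max_i\omega_i^{(j)},\qquad\omega^{(j+1)}=\sum_Ic_{j,I}b^I.$$
The estimator is
$$Q(\omega)=\sum_{0\le j<\lceil\log_2n\rceil}\ \sum_Ic_{j,I}Q_I.$$

**Theorem 4.** *Under Assumptions 1 and 2, uniformly over the points, the weights and the laws of the $U_i$,*
$$\Big\|Q(\omega)-\sum_{i\in J}\omega_iu_i^2\Big\|_{L^2}\le C\ell^3\rho(u),\qquad\rho(u)=\eta^{-2}n^{1-sq}+\sqrt{\eta n}+|u|\,(1+|u|_4^2).$$

## 5 Proofs

*Proof of Theorem 1.* Condition on all the $Y_i$, all the $\xi_i$, and the $X_i$ with $i\notin J$. Then $\tilde m$ is fixed, and the remaining $X_i$ are independent with means $m(Y_i)$. View $d$ as the array $(d_a(Y_i))_{a,i}$, and sum (1) over $J$.

The linear error term is centered, with standard deviation at most $C|d|$. The cubic remainders sum to at most $C|d||d|_4^2$, by the Cauchy–Schwarz inequality. Theorem 4 controls $\hat Q$. Hence the conditional $L^2$ norm of $n(1-\eta)\hat\theta-\sum_{i\in J}H(X_i,Y_i)$ is at most
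$$C\ell^3\big\{\eta^{-2}n^{1-sq}+\sqrt{\eta n}+|d|(1+|d|_4^2)\big\}.$$

Put $r_n=(\eta n)^{-s/(2s+1)}$. By Lemma 1, $|d|_4^4\le C\ell^3nr_n^4$ outside an event of probability at most $pn^{-2}$. We always have $|d|\le Cn^{1/4}|d|_4$ and $|d|(1+|d|_4^2)\le Cn$. Moreover,
$$\frac1{n(1-\eta)}\sum_{i\in J}H(X_i,Y_i)-\frac1n\sum_{i\le n}H(X_i,Y_i)=\frac1n\sum_{i\le n}\frac{\eta-\xi_i}{1-\eta}H(X_i,Y_i)$$
has $L^2$ norm at most $C\sqrt{\eta/n}$. Therefore
$$\Big\|\hat\theta-\frac1n\sum_iH(X_i,Y_i)\Big\|_{L^2}\le C\ell^6\big\{\eta^{-2}n^{-sq}+n^{-1/2}(\sqrt\eta+r_n)+r_n^3\big\}.\tag{3}$$

If $sq>1/2$, then $s>1/4$, so $3s/(2s+1)>1/2$. For small $a$, every term of (3) is $O(n^{-1/2-c})$. This proves (i).

If $sq\le1/2$, then $3s/(2s+1)\ge\min(1/2,2s)\ge sq$. Since $H$ is bounded and has mean $\theta$, (3) gives (ii). ∎

*Proof of Corollary 1.* With $\mu=\mathbb EX$,
$$\bar X\bar X^\top=\mu\mu^\top+(\bar X-\mu)\mu^\top+\mu(\bar X-\mu)^\top+O_{L^2}(n^{-1}).$$
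Combine this with Theorem 1(i). Then $\hat\Lambda$ is the empirical mean of $X_0M_0^\top+M_0X_0^\top-M_0M_0^\top$, up to an error that is uniformly $O(n^{-1/2-c})$ in $L^2$. This random matrix is bounded and has mean $\Lambda$, so both claims follow. ∎

*Proof of Theorem 2.* It suffices to treat $p=1$. If $q=1$, increase it slightly while keeping $sq<1/2$. Put $\kappa=2-2/q\in(0,1]$. Since $(1-\kappa)/2+\kappa/4=1/(2q)$, we can choose $0<\sigma<\sigma'<1/4$ such that
$$s\le(1-\kappa)/2+\kappa\sigma.$$
Let $r=1/(\sigma'-\sigma)$.

*Two norms.* Let $\chi_j$, $j\ge1$, be the nonconstant Walsh functions in Paley order, and let $\mathbb B$ be their linear span. For $f=\sum a_j\chi_j$, let $f_{[l]}$ be the part with $2^l\le j<2^{l+1}$. Set
$$\|f\|_{(0)}=\sum_j|a_j|\sqrt{\log(j+2)},\qquad\|f\|_{(1)}^2=\sum_l2^{2l\sigma'}\|f_{[l]}\|_{L^r}^2,$$
and call the unit balls $F_0$ and $F_1$.

The Gaussian tail bound and a union bound give $G_k(F_0)\le C\sqrt k$. The function $f_{[l]}$ is constant on each of $2^{l+1}$ equal intervals, so $\sup|f_{[l]}|\le C2^{-l\sigma}\|f\|_{(1)}$. Hence both balls are uniformly bounded, and
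$$G_k(F_1)\le C\sum_l2^{-l\sigma}\min\big(k,\sqrt{2^lk}\big)\le Ck^{1-\sigma}.$$
Since $L^r$ has type 2, we also have $\mathbb E\|\sum\varepsilon_jf_j\|_{(1)}^2\le C\sum\|f_j\|_{(1)}^2$.

*The class.* If $\kappa=1$, take a multiple of $\|\cdot\|_{(1)}$. Otherwise take a multiple of the real interpolation norm
$$\|f\|^2=\int_0^\infty x^{-2\kappa}K(x,f)^2\frac{dx}x,\qquad K(x,f)=\inf_{f=f'+f''}\big\{\|f'\|_{(0)}+x\|f''\|_{(1)}\big\}.$$
As $K$ is nondecreasing in $x$, we have $K(x,f)\le Cx^\kappa\|f\|$. Thus
$$F\subset Cx^\kappa F_0+Cx^{\kappa-1}F_1\quad\text{for all }x>0.$$
Taking $x=1$ shows that the multiple can be chosen so that $\sup|f|\le\|f\|$. Taking $x=k^{1/2-\sigma}$ gives Assumption 1.

Now let $f_1,\dots,f_t\in F$. Decompose each of them nearly optimally for $K(x/\sqrt t,\cdot)$. The triangle inequality for the first norm and type 2 for the second give
$$\mathbb EK\Big(x,\sum_j\varepsilon_jf_j\Big)^2\le Ct\sum_jK(x/\sqrt t,f_j)^2.$$
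Integrating yields $\mathbb E\|\sum\varepsilon_jf_j\|^2\le Ct^{2-\kappa}=Ct^{2/q}$, which proves Assumption 2. Finally, $K(x,f)\le\min(\|f\|_{(0)},x\|f\|_{(1)})$ gives
$$\|\chi_j\|\le Cj^{\kappa\sigma'}\sqrt{\log(j+2)}.$$
This bound also holds for $\kappa=1$.

*The lower bound.* We use a sparse prior of the kind in Cai & Low (2005). Let $Y$ be uniform and $X\in\{-1,1\}$. Put $t=\lceil n^{1/2+a}\rceil$, $N=100t^2$ and
$$m=n^{-1/2}\sum_{j\le N}\zeta_j\varepsilon_j\chi_j,$$
where the $\zeta_j$ are independent Bernoulli variables with mean $t/N$. With probability tending to one, $t/2\le\sum\zeta_j\le2t$. On this event,
$$\mathbb E\big[\|m\|\bigm|\zeta\big]\le Cn^{-1/2}t^{1/q+2\kappa\sigma'}\sqrt\ell.$$
The exponent of $t$ is $1-\kappa(1-4\sigma')/2<1$, so this tends to zero for small $a>0$. We may therefore condition the prior on an event of probability $1-o(1)$ on which $m\in F$ and $\Lambda=\int m^2\ge t/(2n)$.

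Relative to the law with $m=0$, one observation has density $1+xm(y)$. Let $m'$ be an independent copy of $m$. The second moment of the mixture likelihood ratio is
$$\mathbb E\Big(1+\int mm'\Big)^n\le\mathbb E\exp\Big(n\int mm'\Big)\le(1+o(1))\Big\{1+\frac{t^2}{N^2}(\cosh1-1)\Big\}^N.$$
This is at most $e^{1/100}+o(1)$. The total variation distance between the mixture and the law with $m=0$ is thus at most $1/2$ for large $n$. Le Cam's testing bound gives $R_n(F)\ge ct/n$. ∎

*Proof of Theorem 3.* Fix $s'\in(s(F),1/4)$. We use the shattering dimension $\operatorname{fat}(\gamma)$ recalled in Section 6. Suppose that $\gamma^{1/s'}\operatorname{fat}(\gamma)$ were bounded on $(0,1]$. Then (4) and Dudley's entropy bound, truncated at $k^{-s'}$, would give $G_k(F)\le Ck^{1-s'}\log(2k)$. This contradicts $s'>s(F)$.

So, for arbitrarily large $N$, some $N$ points are shattered at a scale $\gamma\ge N^{-s'}$. By shattering and symmetry, the restriction of $F$ to these points has support function at least $z\mapsto\gamma\sum|z_i|$. Being convex, it contains $[-\gamma/2,\gamma/2]^N$.

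We now match moments of the unknown design weights, as in Zeng et al. (2024) and Aronow & Lopatto (2026). Fix $\delta\in(0,1)$ and an integer $j\ge2/\delta$. Let $w$ be uniform on $[1,2]$. By linear independence of the monomials, there is a polynomial $a$ with $|a|\le1$ on $[1,2]$ such that
$$\mathbb E[wa(w)]>0,\qquad\mathbb E[w^la(w)]=0\quad(2\le l\le j).$$

Define two priors, indexed by $\pm$. Independently at each of the $N$ points, draw a copy $w_i$ of $w$. With probability $(1\pm a(w_i))/2$, set $m(y_i)=\varepsilon_i\gamma/2$. Otherwise set $m(y_i)=0$. Take $P(Y=y_i)=w_i/\sum_lw_l$ and $X\in\{-1,1\}$. By the law of large numbers,
$$4\Lambda/\gamma^2\longrightarrow\tfrac12\pm\tfrac13\mathbb E[wa(w)]\quad\text{in probability}.$$

Put $n=\lfloor N^{1-\delta}\rfloor$ and $\nu=2n/N$. At each $y_i$, observe a Poisson number of responses with mean $\nu w_i$. In random order, these form an i.i.d. sample whose size is at least $n$ with probability tending to one.

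Under each prior, the data at different points are independent. A count of zero or one has the same joint law with its responses under both priors, because the sign of $m(y_i)$ is symmetric. The total variation distance at one point is therefore at most
$$\sum_{l\ge2}\frac1{l!}\Big|\mathbb E\big[a(w)e^{-\nu w}(\nu w)^l\big]\Big|\le\sum_{l>j}\frac{(4\nu)^l}{l!}\le C\nu^{j+1}.$$
Here we expanded the exponential and used the vanishing moments. Since $N\nu^{j+1}\to0$, the testing bound gives
$$R_n(F)\ge c\gamma^2\ge cn^{-2s'/(1-\delta)}$$
along a subsequence. Letting $s'\downarrow s(F)$ and $\delta\downarrow0$ proves the first claim.

For $q=2$, the matching upper bound is Theorem 1(ii) with $s\uparrow s(F)$. If $s(F)=0$, it is enough that $R_n(F)$ is bounded. ∎

*Proof of Theorem 4.* By (2), we have $0\le\omega^{(j+1)}\le\omega^{(j)}\le1$, and the sum of the weights is at least halved at each step. By Lemma 3 and the triangle inequality, $\sum_Ic_{j,I}Q_I$ estimates
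$$\sum_i\big(\omega_i^{(j)}-\omega_i^{(j+1)}\big)u_i^2$$
with $L^2$ error at most $C\ell^2\rho(u)$. These targets telescope. After $\lceil\log_2n\rceil$ steps, the remaining weights sum to at most $1\le\rho(u)$. ∎

## 6 Technical Results

We recall two published results. The points $y_1,\dots,y_N$ are *shattered at scale* $\gamma$ if there are numbers $c_i$ with the following property: for every sign vector $\varepsilon$, some $f\in F$ satisfies $\varepsilon_i(f(y_i)-c_i)\ge\gamma$ for all $i$. Let $\operatorname{fat}(\gamma)$ be the supremum of such $N$. By Alon et al. (1997), on any $k$ points and for $\gamma\le1$, the class $F$ has a $\gamma$-net $\mathcal N_\gamma\subset F$ in the maximum norm with
$$\log|\mathcal N_\gamma|\le C\{1+\operatorname{fat}(c\gamma)\}\log^2(2k/\gamma),\tag{4}$$
where $c$ and $C$ are absolute constants.

By Talagrand (1996), every law $P'$ on $\mathbb R$ satisfies
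$$W_2^2\big(P',\mathcal N(v,1)\big)\le2\operatorname{KL}\big(P'\,\|\,\mathcal N(v,1)\big),\tag{5}$$
where $W_2$ is the quadratic Wasserstein distance.

**Lemma 1 (Preliminary estimator).** *Let Assumption 1 hold and let $p=1$. There is an estimator $\tilde m\in F$, depending only on $(Y_i,\xi_i,\xi_iX_i)_{i\le n}$, such that with probability at least $1-n^{-2}$,*
$$\sum_{i\le n}|\tilde m(Y_i)-m(Y_i)|^4\le C\ell^3n\,(\eta n)^{-4s/(2s+1)}.$$

For general $p$, we apply the lemma to each coordinate.

*Proof.* We run a tournament in the manner of Birgé (1983) at every scale. Condition on the $Y_i$ and write $f_i=f(Y_i)$.

If $N$ points are shattered at scale $\gamma$, then $G_N(F)\ge\gamma N\,\mathbb E|g_1|$. Hence $\operatorname{fat}(\gamma)\le C\gamma^{-1/s}$. By (4), for each dyadic $\gamma\in[1/n,1]$ we can choose a net with
$$\log|\mathcal N_\gamma|+3\ell\le E_\gamma:=C_0\gamma^{-1/s}\ell^2.$$
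For $f,f'\in\mathcal N_\gamma$, let $I(f,f')=\{i:|f_i-f'_i|>4\gamma\}$ and
$$\Delta(f,f')=\sum_{i\in I(f,f')}\xi_i\operatorname{sign}(f_i'-f_i)\Big(X_i-\frac{f_i+f_i'}2\Big).$$
This score is antisymmetric. Let $\hat f^\gamma$ minimize $\max_{f'}\Delta(f,f')$, and let $f^*$ be a net point within $\gamma$ of $m$.

Each summand $W$ of $\Delta(f,f^*)$ satisfies $|W|\le2$, $\mathbb EW\ge\eta\gamma$ and $\mathbb EW^2\le4\eta$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\gamma W/8}\le e^{-\eta\gamma^2/16}$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
$$\Delta(f,f^*)\ge\tfrac12\eta\gamma|I(f,f^*)|-8E_\gamma/\gamma\quad\text{for all }\gamma\text{ and all }f\in\mathcal N_\gamma.$$
On this event, $\max_{f'}\Delta(f^*,f')\le8E_\gamma/\gamma$. Hence $\Delta(\hat f^\gamma,f^*)\le8E_\gamma/\gamma$, and so
$$\#\{i:|\hat f_i^\gamma-m_i|>5\gamma\}\le32E_\gamma/(\eta\gamma^2).$$

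Choose $\tilde m\in F$ such that $\#\{i:|\hat f_i^\gamma-\tilde m_i|>6\gamma\}\le32E_\gamma/(\eta\gamma^2)$ for every $\gamma$, and take $\tilde m=0$ if there is none. On the event above, such a function exists. With $\gamma_*=(\ell^2/(\eta n))^{s/(2s+1)}$, it satisfies
$$\#\{i:|\tilde m_i-m_i|>11\gamma\}\le Cn\min\{1,(\gamma_*/\gamma)^{2+1/s}\}.$$
Since $2+1/s\ge4$, each dyadic scale contributes at most $Cn\gamma_*^4$ to the sum of fourth powers. There are $O(\ell)$ scales, and errors below $22/n$ contribute $O(n^{-3})$. The claim follows because $8s/(2s+1)\le2$. ∎

**Lemma 2 (Saturation).** *In the setting of Section 4, let Assumptions 1 and 2 hold and let $t\ge1$. The construction of $S$ stops with fewer than $t$ terms. The function $\Psi$ is convex and even, and its gradient is 2-Lipschitz. Moreover, (2) holds, and*
$$\big|\mathbb E\Psi(g+v)-\mathbb E\Psi(g)-|v|^2\big|\le2\eta k/t\quad\text{for all }v\in F,\tag{6}$$
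$$\mathbb E|\nabla\Psi(g)|^2\le16\eta k.\tag{7}$$

*Proof.* The set $\mathcal C$ is closed, convex and symmetric, and
$$\Phi(x)=\sup_{z\in\mathcal C}\{2\langle x,z\rangle-|z|^2\}.$$
Thus $\Phi$ is convex and even, and $\Phi(x+S)\le\Phi(x)+2\lambda\|S\|$. If $S$ has at most $t$ terms, Assumption 2 gives $\lambda\mathbb E\|S\|\le\lambda\tau t^{1/q}\le\eta k$. Hence
$$\mathbb E\Phi(g+S)-\mathbb E\Phi(g)\le2\eta k.$$

The law of $g+S$ is symmetric, so $D_S(f)=D_S(-f)$. Appending $f$ with a random sign therefore raises $\mathbb E\Phi(g+S)$ by exactly $D_S(f)$. After $t$ steps the total increase would exceed $2\eta k$, so the construction stops earlier.

For the final $S$, Jensen's inequality and the stopping rule give $0\le D_S(v)\le2\eta k/t$ on $F$. Since $g+S$ is centered,
$$\mathbb E\Psi(g+v)-\mathbb E\Psi(g)=|v|^2-D_S(v).$$
This proves (6).

Let $\Pi$ be the projection on $\mathcal C$. The squared distance to $\mathcal C$ is convex and even, with 2-Lipschitz gradient $2(x-\Pi x)$. These properties pass to $\Psi$. Since $\mathbb ES=0$,
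$$\nabla\Psi(x)=2\,\mathbb E[x-\Pi(x+S)].$$
Take $x\in\mathcal C$ and put $z=\Pi(x+S)$. The projection inequality $\langle x+S-z,x-z\rangle\le0$ gives
$$|x-z|^2\le\langle S,z-x\rangle\le2\lambda\|S\|.$$
Hence $|\nabla\Psi|^2\le8\eta k$ on $\mathcal C$. Everywhere, $|\nabla\Psi(x)|\le2|x|$, because $\nabla\Psi(0)=0$.

The map $x\mapsto\sup_{f\in F}\langle x,f\rangle$ is $\sqrt k$-Lipschitz, and $\lambda\ge G_k(F)+2\sqrt{k\ell}$. Gaussian concentration gives $P(g\notin\mathcal C)\le n^{-2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\nabla\Psi(g)|^2\le8\eta k+4\sqrt3\,k/n\le16\eta k.$$

Finally, Gaussian integration by parts gives $b_i^I=\frac12\mathbb E\partial_i^2\Psi(g)\in[0,1]$. By (7),
$$\sum_ib_i^I=\tfrac12\mathbb E\langle g,\nabla\Psi(g)\rangle\le2\sqrt\eta\,k\le k/2.\qquad∎$$

**Lemma 3 (Risk of $Q_I$).** *Under the assumptions of Theorem 4, for every nonempty $I\subset J$,*
$$\Big\|Q_I-\sum_{i\in I}(1-b_i^I)u_i^2\Big\|_{L^2}\le C\ell^2\rho(u).$$

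*Proof.* Since $sq\le1$,
$$k\big(\tau\lambda/(\eta k)\big)^q\le C\ell\,\eta^{-2}n^{1-sq}.\tag{8}$$
If $t=0$, the error is at most $k$, which is less than the left side of (8). Suppose from now on that $t\ge1$. Then the bound in (6) is at most the left side of (8).

*A coupling.* Put $v=u/(2L)\in F$. The $Z_i$ are independent, with densities $\varphi(z)(1+v_iz\mathbf 1_{\{|z|\le L\}})$. We have
$$\big|e^{v_iz-v_i^2/2}-1-v_iz\big|\le Cv_i^2(1+z^2)e^{|z|},\qquad\int_{|z|>L}z^2e^{|z|}\varphi(z)\,dz\le Cn^{-4}.$$
So the $\chi^2$ divergence of the law of $Z_i$ from $\mathcal N(v_i,1)$ is at most $C(v_i^4+n^{-4})$. It dominates the Kullback–Leibler divergence. By (5), there are independent pairs $(g_i,e_i)$ such that
$$Z_i=g_i+v_i+e_i,\qquad\mathbb Ee_i^2\le C(v_i^4+n^{-4}).\tag{9}$$

*The mean.* Any function $\Gamma$ with 2-Lipschitz gradient satisfies
$$\big|\Gamma(g+v+e)-\Gamma(g+v)-\langle\nabla\Gamma(g),e\rangle\big|\le2|v||e|+|e|^2.\tag{10}$$
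Let $\psi_i(z)=\mathbb E[\Psi(g)\mid g_i=z]$. This function is even, and its derivative is 2-Lipschitz. By independence of the pairs,
$$\mathbb E[\partial_i\Psi(g)e_i]=\mathbb E[\psi_i'(g_i)e_i].$$
Apply (10) to $\Psi$ and, in dimension one, to each $\psi_i$. The linear terms have the same total expectation. With (9) and $\sum|v_i|^3\le|v||v|_4^2$, we obtain
$$\mathbb E\Psi(Z)-\mathbb E\Psi(g+v)=\sum_{i\in I}\big\{\mathbb E\psi_i(Z_i)-\mathbb E\psi_i(g_i+v_i)\big\}+O\big(1+|v||v|_4^2\big).\tag{11}$$

The density of $Z_i$ differs from $\varphi$ by an odd function, so $\mathbb E\psi_i(Z_i)=\mathbb E\psi_i(g_i)$. The function $x\mapsto\mathbb E\psi_i(g_i+x)$ is even and has second derivative $2b_i^I$ at zero. Its third derivative is $\mathbb E[g_i\psi_i''(g_i+x)]$, which is bounded by $2$. Each summand of (11) therefore equals $-b_i^Iv_i^2+O(|v_i|^3)$.

Combining this with (6) and (8), and multiplying by $4L^2=64\ell$, gives
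$$\Big|\mathbb EQ_I-\sum_{i\in I}(1-b_i^I)u_i^2\Big|\le C\ell^2\rho(u).$$

*The variance.* The density of each $Z_i$ lies between $\varphi/2$ and $3\varphi/2$.ar By comparison with the Gaussian law, it satisfies a Poincaré inequality with constant $3$. By tensorization, so does the law of $Z$. From (7) and (9),
$$\operatorname{Var}\Psi(Z)\le3\,\mathbb E|\nabla\Psi(Z)|^2\le6\,\mathbb E|\nabla\Psi(g)|^2+24\,\mathbb E|v+e|^2\le C(\eta k+|v|^2+1).$$
Taking the conditional expectation given $U$ cannot increase the variance. The standard deviation of $Q_I$ is therefore at most $C\ell\rho(u)$. ∎

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 615–631.

Aronow, P. M. & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

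Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 181–237.

Birgé, L. & Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics*, 23, 11–29.

Brennan, M., Bresler, G. & Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

Cai, T. T. & Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *The Annals of Statistics*, 33, 2930–2956.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1–C68.

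Da Veiga, S. & Gamboa, F. (2013). Efficient estimation of sensitivity indices. *Journal of Nonparametric Statistics*, 25, 573–595.

Hsing, T. & Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *The Annals of Statistics*, 20, 1040–1061.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *The Annals of Statistics*, 24, 659–681.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 316–327.

Liu, L., Mukherjee, R., Newey, W. K. & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Loubes, J.-M., Marteau, C., Solís, M. & Da Veiga, S. (2011). Efficient estimation of conditional covariance matrices for dimension reduction. hal-00632576.

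Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, 1738. Springer.

Newey, W. K. & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 326–350.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 587–600.

Zeng, Z., Balakrishnan, S., Han, Y. & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhu, L. X. & Fang, K. T. (1996). Asymptotics for kernel estimate of sliced inverse regression. *The Annals of Statistics*, 24, 1053–1068.
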